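# The Minimax Regret of Early Stopping with $L_p$-norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Early stopping requires an estimate of the population loss along the training path. We determine, up to logarithms, how well the stopping time of least-squares gradient flow can be chosen when the data are only known to be bounded. Take $n$ training samples in dimension $m$, $v\le n$ validation samples, and a time horizon $T\ge1$. For $1\le p\le2$, the smallest regret in $L_p$-loss that can be guaranteed with high probability is
$$\min\{1,\;T^{p/2}N^{p/2-1}\},\qquad N=\max\{v,\;n/m,\;n/\sqrt T\}.$$
In high dimension, the training set is therefore worth $n/\sqrt T$ fresh samples, and no form of cross-validation extracts more from it. Without validation data, optimal stopping is possible up to time $n^{2/3}$ with the $L_1$-norm. With the $L_2$-norm it is already impossible at time $1$. The optimal rule has an analytic form. Its analysis rests on a new inequality for the Gram matrix of arbitrary bounded i.i.d. vectors.

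## 1. Introduction

A linear model is fitted by gradient flow to $n$ samples from an unknown distribution $\mathcal D$. Early stopping looks for the time at which the population loss is smallest. The usual method evaluates this loss on a separate validation set.

Hoang, Berret, Bruneau and Fribourg (2026) ask for more: a stopping time computed analytically from the training set, without a probabilistic model of the data. They minimize a Rademacher bound along the flow. They argue, from the form of the bound and from experiments, that the $L_1$-norm suits this purpose better than the $L_2$-norm. They also report that their method fails when the dimension $m$ exceeds $n$.

This raises two questions about all possible methods. How much validation can a training set replace? And is the advantage of the $L_1$-norm intrinsic? We answer both by finding the minimax regret of early stopping (Theorem 6). In high dimension, the largest horizon over which the regret can be made small is as follows, up to logarithms.

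| Data available | $p=1$ | $1<p<2$ | $p=2$ |
|---|---|---|---|
| training set alone | $n^{2/3}$ | $n^{(4-2p)/(2+p)}$ | at most $1$ |
| with $n$ validation samples | $n$ | $n^{(2-p)/p}$ | at most $1$ |

Inputs have norm at most $1$, and the training loss is a sum over the samples. In these units, the Rademacher term $2\|a(t)\|/\sqrt n$ can have order $\sqrt t$. It then carries no information once $t\ge1$. We replace the training loss by its leave-one-out version, and the Rademacher term by $(1+t)^{3/4}/\sqrt n$ times logarithms (Proposition 3). No estimator improves the exponent $3/4$ (Proposition 5). All proofs are in the appendices.

### Comparison with related work

Random matrix analyses of gradient flow (Ali et al., 2019; Advani et al., 2020) assume a model for the inputs. Raskutti et al. (2014) give a data-dependent rule that attains minimax rates over a function class. Here the benchmark is the best time for the sample at hand.

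The closest work is that of Patil, Wu and Tibshirani (2024). They prove that leave-one-out cross-validation is uniformly consistent along gradient descent. They assume $m\asymp n$, inputs that are linear images of independent coordinates satisfying a transport inequality, and, in our units, $T=O(1)$. Lu, Goodhill and Hu (2026) cover horizons up to order $\log n$, also under distributional assumptions. Bellec and Tan (2024) treat Gaussian inputs and a fixed number of iterations. Our guarantees need only boundedness, reach polynomial horizons, and come with matching lower bounds.

Bounds based on uniform stability (Bousquet and Elisseeff, 2002) are vacuous for $T\ge1$. Our concentration argument borrows the dyadic scheme of Feldman and Vondrák (2019) and Bousquet et al. (2020), and combines it with self-normalization (de la Peña et al., 2004).

An unknown covariance is known to obstruct the estimation of explained variance (Kong and Valiant, 2018; Verzelen and Gassiat, 2018). Our lower bound also hides information in the covariance. It concerns the loss of a fully observed model, and its main instance has dimension $O(n^{1/3})$.

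### Notation

We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ for the Euclidean and operator norms. The letters $c,C$ denote positive absolute constants, and subscripts indicate dependence on parameters.

For nonnegative random variables, $X\prec Y$ means that there is an absolute constant $c$ such that, for every $A>0$,
$$\mathbb P\big(X>C_A(\log n)^c\,Y\big)\le n^{-A}.$$
The symbol $\mathbb E_B$ averages over a random index set $B$, with the data held fixed.

## 2. Preliminary Results

Throughout, $\mathcal D$ is an arbitrary distribution of pairs $(h,y)\in\mathbb R^m\times\mathbb R$ with $\|h\|\le1$ and $|y|\le1$. Let $\Sigma=\mathbb E_{\mathcal D}hh^\top$ and $\|a\|_\Sigma^2=a^*\Sigma a$.

### 2.1 Gradient flow for linear models

The training samples $(h_i,y_i)_{i\in[n]}$ are i.i.d. from $\mathcal D$. Let $K$ have rows $h_i^\top$, and put $H=KK^\top$ and $\mathbf y=(y_i)$. The flow $\dot a=-K^\top(Ka-\mathbf y)$ with $a(0)=0$ is
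$$a(t)=K^\top F_t(H)\,\mathbf y,\qquad F_t(\xi)=\frac{1-e^{-t\xi}}{\xi},\quad F_t(0)=t. \tag{1}$$
It follows that
$$\|a(t)\|^2\le nt,\qquad \|Ka(t)\|^2\le n,\qquad \|\dot a(t)\|\le n. \tag{2}$$
For $U\subseteq[n]$, the symbols $K_U,H_U,\mathbf y_U,a_U(t)$ refer to the subsample $U$. The bounds (2) hold for every subsample.

### 2.2 Population loss and regret

For $1\le p\le2$, the population loss is
$$L_p(t)=\mathbb E_{\mathcal D}\,|a(t)^\top h-y|^p .$$
A *rule* sees the training set and $v\in\{0,\dots,n\}$ further independent samples. It may be randomized, and it returns a time $\hat t\in[0,T]$. Its *regret* is $L_p(\hat t)-\min_{t\le T}L_p(t)$.

The *minimax regret* $\mathcal R_p(n,v,m,T)$ is the infimum of the numbers $\epsilon$ such that some rule has regret at most $\epsilon$ with probability at least $1-1/n$, for every $\mathcal D$. We set
$$N=\max\{v,\;n/m,\;n/\sqrt T\},\qquad \varepsilon_p=T^{p/2}N^{p/2-1}. \tag{3}$$
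For $T\ge1$ we have $N\le n$ and $\varepsilon_p\ge\varepsilon_1=\sqrt{T/N}$.

### 2.3 An inequality for random Gram matrices

Let $G^U(z)=(H_U+zI)^{-1}$. Vectors of $\mathbb C^U$ are extended by zero, and we put $|x|_\lambda^2=x^*(H+\lambda I)x$.

**Proposition 1.** *Fix $U\subseteq[n]$ with $|U|\ge n/2$, and $\lambda\in[1/n,1]$. Let $Z$ be the smallest number such that*
$$\sum_{i\in U}\frac{|x_i|^2}{G^U_{ii}(\lambda)^2}\le Z\,|x|_\lambda^2\qquad\text{for all }x\in\mathbb C^U. \tag{4}$$
*Then $Z\prec1$.*

**Remark 1** (meaning of the inequality). Let $d_i$ be the distance from $(h_i,\sqrt\lambda\,e_i)$ to the span of the other such vectors. Then $d_i^2=1/G^U_{ii}(\lambda)$, so (4) reads $H_U+\lambda I\succeq Z^{-1}\operatorname{diag}(d_i^4)$.

Random sampling is essential. For the design $e_1,\dots,e_k,\ k^{-1/2}\sum_ie_i$ with $\lambda=1/k$, the first $k$ distances satisfy $d_i^2\ge1/2$. The null vector of $H$ then gives $Z\ge k/8$.

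## 3. An Optimal Data-dependent Stopping Rule

### 3.1 Analytic form of the leave-one-out residuals

For $i\in U$, let $r_i^U(t)=a_{U\setminus i}(t)^\top h_i-y_i$, and write $r_i=r_i^{[n]}$.

Let $\mathcal C_t$ be the contour, oriented upwards, formed by the rays $\{\arg z=\pm2\pi/3,\ |z|\ge1/t\}$ and the arc of radius $1/t$ that joins them through the positive axis. The complex measure $\nu_t(dz)=e^{tz}dz/(2\pi\mathrm i z)$ on $\mathcal C_t$ has mass $1$ and total variation at most $C$. The residue theorem gives $F_t(\xi)=\int(\xi+z)^{-1}\nu_t(dz)$ for $\xi\ge0$.

Put $\alpha^U(z)=G^U(z)\mathbf y_U$. By (1) and the Schur complement formula,
$$a_U(t)=\int K^\top\alpha^U(z)\,\nu_t(dz),\qquad r_i^U(t)=-\int\frac{\alpha^U_i(z)}{G^U_{ii}(z)}\,\nu_t(dz). \tag{5}$$
One diagonalization of $H$ thus determines all the $r_i(t)$, without training.

The next result says that these quantities are stable under deletion of much fewer than $n/\sqrt T$ random samples.

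**Proposition 2.** *Fix $1\le T\le n$, $0<t\le T$, a set $U$ with $|U|\ge3n/4$, and $1\le b\le n/8$. Let $B$ be a uniform $b$-subset of $U$. At time $t$,*
$$\|a_U\|_\Sigma^2\prec T,\qquad \sum_{i\in U}(r_i^U)^2\prec nT, \tag{6}$$
$$\mathbb E_B\|a_U-a_{U\setminus B}\|_\Sigma^2\prec bT^{3/2}/n, \tag{7}$$
$$\sum_{i\in U}\Big(\mathbb E_B\,\mathbf 1_{i\notin B}\,\big|r_i^U-r_i^{U\setminus B}\big|\Big)^2\prec bT^{3/2}. \tag{8}$$

**Proposition 3.** *For every fixed $1$-Lipschitz function $\ell$,*
$$\sup_{0\le t\le n}\ (1+t)^{-3/4}\,\Big|\frac1n\sum_{i=1}^n\ell(r_i(t))-\mathbb E_{\mathcal D}\,\ell\big(a(t)^\top h-y\big)\Big|\prec\frac1{\sqrt n}.$$

The choice $\ell(x)=|x|$ gives a two-sided bound on $L_1(t)$, valid in every dimension.

### 3.2 The stopping rule

Put $R=\sqrt{TN}$ and $\ell_p(x)=\min(|x|,R)^p$. Let $\widehat L_p(t)$ be the average of $\ell_p$ over one family of residuals, chosen according to which term attains the maximum in (3):

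- the validation residuals, if $N=v$;
- the training residuals, if $N=n/m$;
- the leave-one-out residuals $r_i(t)$, if $N=n/\sqrt T$.

Let $\hat t$ be the first minimizer of $\widehat L_p$ on $[0,T]$.

**Proposition 4.** *For $1\le T\le n$, we have $\sup_{t\le T}|\widehat L_p(t)-L_p(t)|\prec\varepsilon_p$. Hence the regret of $\hat t$ is $\prec\varepsilon_p$.*

### 3.3 Optimality

**Proposition 5.** *Let $1\le p\le2$, $n\ge n_0(p)$, $0\le v\le n$ and $T\ge1$.*

*(a) Suppose $m\ge12$. For every rule, there is a $\mathcal D$ under which the regret is at least $c_p\min\{1,\varepsilon_p\}$ with probability at least $c_p/\sqrt n$.*

*(b) Suppose $m\ge CT$. For every estimator of $L_1(T)$, there is a $\mathcal D$ under which the error is at least $c\min\{1,\varepsilon_1\}$ with probability at least $1/3$.*

The rule $\hat t=0$ has regret at most $1$, and $\varepsilon_p\ge1$ when $T>n$. Propositions 4 and 5(a) therefore give our main result.

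**Theorem 6.** *For $1\le p\le2$, $n\ge n_0(p)$, $0\le v\le n$, $m\ge12$ and $T\ge1$,*
$$c_p\min\{1,\varepsilon_p\}\ \le\ \mathcal R_p(n,v,m,T)\ \le\ C(\log n)^C\min\{1,\varepsilon_p\}.$$

**Remark 2** (the worth of a training set). The training set counts as $n/\min(m,\sqrt T)$ validation samples, and this number is the same for every $p<2$. A smaller validation set improves the minimax regret by logarithms at most. When $m\le\sqrt T$, the truncated training loss is already an optimal criterion.

## 4. Examples

The following two examples are the hard instances behind Proposition 5.

**Example 1** (the $L_2$-norm). Let $m=1$. Under $\mathcal D_1$, the sample is always $((nT)^{-1/2},1)$. Under $\mathcal D_0$, it is replaced by $(1,0)$ with probability $10/(nT)$. For $n\ge20$, no replacement occurs among the $n+v$ samples with probability at least $e^{-40}$. On that event the data are the same in both cases, and the fitted value is $\theta(t)=1-e^{-t/T}$.

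Under $\mathcal D_1$, we have $L_2=(1-\theta)^2$. A choice with $\theta\le1/3$ has regret at least $4/9-e^{-2}$. Under $\mathcal D_0$, we have $L_2\ge10\theta^2$ and $L_2(0)\le1$. A choice with $\theta>1/3$ has regret at least $1/9$. This proves Proposition 5(a) for $p=2$, even with constant probability.

**Example 2** (a hidden hyperplane). Take integers $s,J\ge1$, a small constant $\eta>0$, and $\sigma\in[0,1]$. Put
$$d=(s+9)J,\qquad \mu=sJ/n,\qquad \tau^2=\eta s/(nT).$$
The input space is $\mathbb R^d\oplus\operatorname{span}(e_1,e_2)$. Fix a unit vector $f\in\mathbb R^d$. For an unknown unit vector $u\in\mathbb R^d$, the distribution is the following mixture.

| Type | Probability | Input | Label |
|---|---|---|---|
| fast | $1/4$ | $e_1$ | Bernoulli$(1/4)$ |
| slow | $1/4$ | $2e_2/\sqrt{nT}$ | $\sigma^{1/p}$ |
| driver | $1/2-\mu$ | $\tau f$ | $1$ |
| rare | $\mu$ | uniform on the unit sphere of $u^\perp\subset\mathbb R^d$ | $0$ |

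The driver samples push the weights along $f$. The rare samples resist in every direction outside a subspace of dimension about $9J$. In that subspace, the weights grow to a norm of order $\sqrt{nT}$. Growth along $u$ is harmless, while growth orthogonal to $u$ causes large errors on new rare samples. The data do not reveal how the growth is divided between the two.

The fast and slow types create an early and a late candidate for the stopping time. The parameter $\sigma$ balances them.

## 5. Final Remarks

We have determined the minimax regret of early stopping for linear gradient flow as a function of the sample sizes, the dimension, the horizon and the norm. The result confirms the preference of Hoang et al. (2026) for the $L_1$-norm: its advantage holds for the best possible rules.

The logarithmic factors are not optimized. For $p<2$, the regret lower bound concerns failure probabilities below $c_p/\sqrt n$. At constant confidence, we have shown that the same rate is optimal for estimating the $L_1$-loss in high dimension. The optimal *expected* regret for $p<2$ remains open.

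## Appendix A. Proof of Proposition 1

We first record two tools used in all the upper bounds.

*Averaging.* Relations $\prec$ can be added, multiplied, and combined over $n^{O(1)}$ indices. They can also be averaged over a random set $B$. Indeed, suppose that $X\prec Y$, $X\le n^C$ and $Y\ge n^{-C}$. By Markov's inequality, the conditional probability of the exceptional event, given the data, is $\prec n^{-2C}$. Hence $\mathbb E_BX\prec\mathbb E_BY$.

*Matrix concentration.* Let $g_i$ be at most $n$ independent random vectors in a Euclidean unit ball. Put $M=\sum\mathbb Eg_ig_i^\top$ and let $\beta\ge6$. With probability at least $1-16ne^{-\beta/10}$,
$$\tfrac12(M-\beta I)\preceq\sum g_ig_i^\top\preceq\tfrac12(3M+\beta I). \tag{9}$$

This follows from Theorem 7.7.1 of Tropp (2015). It states that independent centered symmetric matrices with $\|X_i\|\le L$ and $\sum\mathbb EX_i^2\preceq Q$ satisfy
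$$\mathbb P\Big(\lambda_{\max}\big(\textstyle\sum X_i\big)\ge x\Big)\le4\,\frac{\operatorname{tr}Q}{\|Q\|}\exp\Big(\frac{-x^2/2}{\|Q\|+Lx/3}\Big)\quad\text{for }x\ge\|Q\|^{1/2}+L/3.$$
Apply it to $X_i=\pm(M+\beta I)^{-1/2}(g_ig_i^\top-\mathbb Eg_ig_i^\top)(M+\beta I)^{-1/2}$, with $L=1/\beta$ and $x=1/2$. For $Q$, take $\beta^{-1}M(M+\beta I)^{-1}$ with its top eigenvalue raised to $1/\beta$, so that $\operatorname{tr}Q/\|Q\|\le2n$.

We now prove Proposition 1. A violation of (4) is compressed into a sparse vector of artificial labels, using the perceptron argument of Novikoff (1962). Many samples then have large leave-one-out errors for these labels. We show that this is unlikely by summing over orders of insertion, in the spirit of Paturi, Pudlák and Zane (1999).

Write $G=G^U(\lambda)$, so that $1/2\le G_{ii}\le n$. Set
$$\beta=\lceil C_A\log n\rceil,\qquad\Gamma=C_2\beta\log^2n,\qquad Z_0=C_3\beta\Gamma^2\log^2n,$$
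with $C_2$ and then $C_3$ large. By (9), we may assume that $K_U^\top K_U\succeq\frac n4\Sigma-\frac\beta2I$. Suppose also that $Z\ge Z_0$.

**Step 1: a homogeneous set of indices.** Take a real $x$ attaining equality in (4), with $|x|_\lambda=1$. Then $x_i^2\le G_{ii}\le n$. The terms of (4) that are smaller than $1/n$ sum to at most $Z/2$. Group the other terms by the dyadic sizes of $G_{ii}$ and $|x_i|$, which gives $O(\log^2n)$ groups.

We obtain a set $F$ of size $k$, and numbers $g\ge1/2$ and $\omega>0$, such that
$$G_{ii}\le g\ \text{ and }\ |x_i|\ge\omega\ \text{ on }F,\qquad k\omega^2/g^2\ge cZ/\log^2n.$$
With $D=\operatorname{diag}(G_{ii})$, we have $Z=\|D^{-1}GD^{-1}\|$. Hence $\|G_{FF}\|\le Zg^2$.

**Step 2: sparse labels.** Start from $\zeta=0$. While some $i\in F$ has $\zeta_i=0$ and $|(G\zeta)_i|\le g$, set $\zeta_i=\operatorname{sgn}x_i$. Let $j\ge1$ be the number of updates.

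Each update increases $\zeta^\top G\zeta$ by at most $3g$. Therefore $j\omega\le\zeta^\top x\le(\zeta^\top G\zeta)^{1/2}\le\sqrt{3gj}$, and
$$\zeta^\top G\zeta\le3gj,\qquad gj\le3g^2/\omega^2\le C_1k\log^2n/Z. \tag{10}$$
Put $q=\beta j$, which is at most $k/16$ by (10). Every $i$ in $F'=F\setminus\operatorname{supp}\zeta$ satisfies $|(G\zeta)_i|>g$.

**Step 3: good subsets.** Call $E\subseteq F'$ *good* if
$$\|G_{EE}\|\le\Gamma g\qquad\text{and}\qquad n\Sigma\preceq16\big(K_{U\setminus E}^\top K_{U\setminus E}+\beta I\big).$$
Subsets of a good set are good.

Select the elements of $F'$ independently, with probability $\theta=4q/|F'|\le1/2$. The matrix $G_{F'F'}/g$ is the Gram matrix of vectors in the unit ball. So (9) gives the first condition, because $\theta Zg\le8C_1\beta\log^2n$ by (10). Applying (9) to the unselected $h_i$ gives the second condition. By Chebyshev's inequality, fewer than $q$ elements are selected with probability at most $1/4$.

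The selected set is thus good and of size at least $q$ with probability at least $1/2$. Taking a uniform $q$-subset of it shows that at least half of the $q$-subsets of $F'$ are good.

**Step 4: large errors on good subsets.** For $V\subseteq U$, let $w_V=K_V^\top G^V(\lambda)\zeta_V$ be the ridge fit of the labels $\zeta$. Let $E$ be good and $V=U\setminus E$. Since $\zeta_E=0$, block inversion gives $(G\zeta)_E=-G_{EE}K_Ew_V$. Consequently
$$\sum_{i\in E}\Gamma^2(h_i^\top w_V)^2\ge|E|. \tag{11}$$
Moreover $\|K_Vw_V\|^2\le j$ and $\|w_V\|^2\le\zeta_V^\top G^V(\lambda)\zeta_V\le\zeta^\top G\zeta$. By goodness and (10),
$$\Gamma^2\|w_V\|_\Sigma^2\le\frac{80\,\Gamma^2\beta gj}{n}\le\frac{k}{100n}. \tag{12}$$

**Step 5: counting.** Now fix a deterministic $k\le n$ and a deterministic $\zeta\in\{0,\pm1\}^U$ with $j\ge1$ nonzero entries. Put $q=\beta j$ and
$$\Xi(\zeta,k)=\sum_{i_1,\dots,i_q}\ \prod_{l=1}^q\Gamma^2(h_{i_l}^\top w_{V_l})^2\ \mathbf 1\Big\{\Gamma^2\|w_{V_l}\|_\Sigma^2\le\frac k{100n}\Big\}.$$
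The sum runs over ordered tuples of distinct indices of $U$, and $V_l=U\setminus\{i_l,\dots,i_q\}$. Integrating $h_{i_q},\dots,h_{i_1}$ in this order gives $\mathbb E\,\Xi\le(k/100)^q$.

For the pair $(\zeta,k)$ of Steps 1 and 2, the orderings of each good $q$-set contribute at least $q!$. This follows from (11) and (12), by induction on the size of the set. Hence
$$\Xi(\zeta,k)\ge\tfrac12\,q!\binom{k-j}{q}\ge\tfrac12(k/2)^q.$$
By Markov's inequality and a union bound, some pair satisfies $\Xi\ge\frac12(k/2)^q$ with probability at most
$$\sum_{j\ge1}n\,(2n)^j\cdot2\cdot50^{-\beta j}\le\tfrac12n^{-A}.$$
Thus $Z<Z_0=O_A(\log^9n)$ with probability at least $1-n^{-A}$. ∎

## Appendix B. Proof of Proposition 2

For $|V|\ge n/2$, let $\kappa_V$ and $Y_V$ be the smallest numbers such that
$$n\Sigma\preceq\kappa_V(K_V^\top K_V+I),\qquad\sum_{i\in V}\frac{|x_i|^2}{G^V_{ii}(\lambda)^2}\le Y_V\,\lambda|x|_\lambda^2\quad(\lambda\ge1/T,\ x\in\mathbb C^V).$$
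We have $\kappa_V\le n$, and $\kappa_V\prec1$ by (9).

Since $1/G^V_{ii}(\lambda)\le1+\lambda$, the second inequality always holds with constant $(1+1/\lambda)^2$. So $Y_V\le4T^2$, and the constant $4$ suffices for $\lambda\ge1$. Doubling $\lambda$ changes both sides by bounded factors. Proposition 1, applied at dyadic values of $\lambda$, therefore gives $Y_V\prec T$.

By (2),
$$\sup_{t\le T}\|a_U(t)\|_\Sigma^2\le2T\kappa_U\prec T. \tag{13}$$
The other quantities in (6)–(8) are squared seminorms of the integrals (5). By Minkowski's inequality, it suffices to bound them for the integrands, uniformly in $z\in\mathcal C_t$. Fix such a $z=\lambda e^{\mathrm i\varphi}$, where $\lambda\ge1/T$ and $|\varphi|\le2\pi/3$.

**Complex ridge estimates.** The real part of $e^{-\mathrm i\varphi/2}x^*(H+z)x$ is $\cos(\varphi/2)|x|_\lambda^2$. Together with Cauchy–Schwarz, this gives
$$|x^*(H+z)x|\ge\tfrac12|x|_\lambda^2,\qquad|\tilde x^*(H+z)x|\le|\tilde x|_\lambda|x|_\lambda. \tag{14}$$
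For $\zeta\in\mathbb C^U$ and $V\subseteq U$, put $x^V=G^V(z)\zeta_V$. Writing $\operatorname{dist}_\lambda$ for the distance in $|\cdot|_\lambda$, we have
$$|x^U|_\lambda^2\le4\zeta^*G^U(\lambda)\zeta,\qquad|x^U-x^V|_\lambda\le2\operatorname{dist}_\lambda(x^U,\mathbb C^V),\qquad|G^U_{ii}(z)|\ge\tfrac12G^U_{ii}(\lambda). \tag{15}$$

The first bound follows from (14) and Cauchy–Schwarz. The second is Céa's lemma. Indeed, $(H+z)(x^U-x^V)$ vanishes on $V$, so in the quadratic form the left factor $x^U-x^V$ can be replaced by $x^U-\tilde x$, for any $\tilde x\in\mathbb C^V$. For the third, take $\zeta=e_i$. Then $|G^U_{ii}(z)|\ge\frac12|x^U|_\lambda^2$, and $|x^U|_\lambda^2\ge G^U_{ii}(\lambda)$ because $|\xi+z|\le\xi+\lambda$ for $\xi\ge0$.

**Random deletion.** For $x\in\mathbb C^V$, we have $\operatorname{dist}_\lambda^2(x,\mathbb C^{V\setminus j})=|x_j|^2/G^V_{jj}(\lambda)$. By Cauchy–Schwarz,
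$$\sum_{j\in V}\frac{|x_j|^2}{G^V_{jj}(\lambda)}\le\|x\|\,\sqrt{Y_V\lambda}\,|x|_\lambda\le\sqrt{Y_V}\,|x|_\lambda^2.$$
Delete the points of $B$ one at a time in random order, giving sets $U=U_0\supset\dots\supset U_b$. Pythagoras' theorem for the nested projections yields, for all $x\in\mathbb C^U$,
$$\mathbb E_B\operatorname{dist}_\lambda^2(x,\mathbb C^{U\setminus B})\le\Theta|x|_\lambda^2,\qquad\Theta=\mathbb E_B\sum_{l<b}\frac{\sqrt{Y_{U_l}}}{|U_l|}\prec\frac{b\sqrt T}n. \tag{16}$$

**The three bounds.** Put $V=U\setminus B$, $\delta=\alpha^U-\alpha^V$ and $\rho_i^U=\alpha_i^U/G^U_{ii}(z)$. By (15) and (16),
$$\lambda|\alpha^U|_\lambda^2\le4n,\qquad\lambda|\delta|_\lambda^2\le16n,\qquad\mathbb E_B\,\lambda|\delta|_\lambda^2\le16n\Theta.$$
Thus $\sum_i|\rho_i^U|^2\le16nY_U$, which completes (6). The same bound holds with $V$ in place of $U$.

Since $(H\delta)_V=-z\delta_V$,
$$n\|K^\top\delta\|_\Sigma^2\le\kappa_V\big(\lambda^2\|\delta\|^2+\delta^*H\delta\big)\le2T\kappa_V\,\lambda|\delta|_\lambda^2.$$
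For any $\Lambda>0$, the average of the right side over $B$ is at most $32nT\big(\Lambda\Theta+n\,\mathbb P_B(\kappa_V>\Lambda)\big)$. Taking $\Lambda=C_A\log n$ gives (7).

For $i\in V$, we have the identity
$$\rho_i^U-\rho_i^V=\frac{\delta_i}{G^U_{ii}(z)}-\pi_i\rho_i^V,\qquad\pi_i=\frac{G^U_{ii}(z)-G^V_{ii}(z)}{G^U_{ii}(z)}.$$
The numerator of $\pi_i$ is coordinate $i$ of $x^U-x^V$, for $\zeta=e_i$. Its squared modulus is at most $G^U_{ii}(\lambda)|x^U-x^V|_\lambda^2$. So (15) and (16) give $\mathbb E_B\mathbf 1_{i\notin B}|\pi_i|^2\le64\Theta$. By Cauchy–Schwarz in $B$,
$$\sum_i\big(\mathbb E_B\mathbf 1_{i\notin B}|\rho_i^U-\rho_i^V|\big)^2\le8Y_U\,\mathbb E_B\lambda|\delta|_\lambda^2+128\,\Theta\,\mathbb E_B\sum_{i\in V}|\rho_i^V|^2\le Cn\Theta\,(Y_U+\mathbb E_BY_V).$$
This gives (8). ∎

## Appendix C. Proof of Proposition 3

We use the following self-normalized bound. If $\xi_1,\dots,\xi_b$ are i.i.d., with $b\le n$ and $|\xi_i|\le3n$, then
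$$\Big|\sum(\xi_i-\mathbb E\xi_1)\Big|\prec\sqrt Q,\qquad Q=\sum\xi_i^2+b\,\mathbb E\xi_1^2+n^{-2}. \tag{17}$$
Indeed, the inequality $e^{x-x^2/2}\le1+x+x^2/2$ implies $\mathbb E\exp\big(\theta\sum(\xi_i-\mathbb E\xi_1)-\theta^2Q\big)\le1$ for every real $\theta$. Apply Markov's inequality at $O(\log n)$ dyadic values $\pm\theta$, and choose one with $\theta\asymp Q^{-1/2}$.

By (2), all residuals are $n$-Lipschitz in $t$. So it suffices to treat each $t>0$ in a grid of mesh $n^{-2}$. Fix such a $t$, put $T=\max(1,t)$, and assume $\ell(0)=0$. Let $\ell_U(h,y)=\ell(a_U^\top h-y)$. For a uniform $b$-subset $B$ of $[n]$, define
$$X_b=\mathbb E_B\,\frac1b\sum_{i\in B}\big(\ell_{B^c}(h_i,y_i)-\mathbb E_{\mathcal D}\ell_{B^c}\big).$$
The error to be bounded differs from $X_1$ by at most $\frac1n\sum_i\|a-a_{[n]\setminus i}\|_\Sigma$. This is $\prec T^{3/4}/\sqrt n$ by (7).

Let $b\le n/8$, and let $B'$ be a uniform $b$-subset of $B^c$. Put $\phi_B=\mathbb E_{B'}(\ell_{B^c}-\ell_{B^c\setminus B'})$. By the symmetry between $B$ and $B'$,
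$$X_b-X_{2b}=\mathbb E_B\,\frac1b\sum_{i\in B}\big(\phi_B(h_i,y_i)-\mathbb E_{\mathcal D}\phi_B\big).$$
The function $\phi_B$ depends only on the samples outside $B$. Apply (17) conditionally on these samples, average over $B$, and use Jensen's inequality:
$$|X_b-X_{2b}|\prec\frac1b\Big(\mathbb E_B\sum_{i\in B}\phi_B(h_i,y_i)^2+b\,\mathbb E_B\mathbb E_{\mathcal D}\phi_B^2+n^{-2}\Big)^{1/2}.$$

The second term is $\prec b^2T^{3/2}/n$ by (7). For the first, take $i$ uniform in $B$. Then $U=B^c\cup\{i\}$ is a uniform set of size $n-b+1$, and $i$ is uniform in $U$. Also
$$|\phi_B(h_i,y_i)|\le\mathbb E_{B'}\big|r_i^U-r_i^{U\setminus B'}\big|,$$
where $B'$ is a uniform $b$-subset of $U$ conditioned to avoid $i$. The conditioning event has probability at least $5/6$. So (8) shows that the first term is also $\prec b^2T^{3/2}/n$. Hence $|X_b-X_{2b}|\prec T^{3/4}/\sqrt n$.

Let $b_*$ be the largest power of two not exceeding $n/4$. The same argument, with $\ell_{B^c}$ in place of $\phi_B$ and (6) in place of (7)–(8), gives $|X_{b_*}|\prec\sqrt{T/n}$. Summing over $b=1,2,4,\dots,b_*/2$ completes the proof. ∎

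## Appendix D. Proof of Proposition 4

Note that $\varepsilon_p=R^p/N=TR^{p-2}$. The function $\ell_p$ is $2R^{p-1}$-Lipschitz and satisfies
$$0\le|x|^p-\ell_p(x)\le R^{p-2}x^2,\qquad\ell_p(x)\le R^p,\qquad\ell_p(x)^2\le R^{2p-2}x^2.$$
By (13), truncation changes $L_p(t)$ by an amount $\prec\varepsilon_p$, and the truncated loss has second moment $\prec R^{2p}/N$. Both bounds are uniform in $t\le T$. It remains to estimate the truncated population loss.

If $N=n/\sqrt T$, Proposition 3 bounds the error by $\prec R^{p-1}T^{3/4}/\sqrt n=R^p/N$.

If $N=v$, condition on the training set and apply Bernstein's inequality on a time grid of mesh $n^{-3}$. The error is $\prec R^p/\sqrt{Nv}+R^p/v=2R^p/N$.

If $N=n/m$, apply Bernstein's inequality at every point of an $n^{-2}$-net of $\{\|a\|\le n\}$. The net has $n^{O(m)}$ points. At the point nearest to $a(t)$, the second moment is still $\prec R^{2p}/N$. The error is $\prec R^p\sqrt{m/(Nn)}+R^pm/n=2R^p/N$. ∎

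## Appendix E. Proof of Proposition 5

Example 1 covers $p=2$. Assume $p<2$.

**Lemma 7.** *Let $k\ge1$, $W=d-k\ge4$ and $\gamma^2\le1/2$. Draw $u$ uniformly among the unit vectors of $\mathbb R^d$ with $u^\top f=\gamma$. Given $u$, draw $x_1,\dots,x_k$ i.i.d. uniformly on the unit sphere of $u^\perp$. Let $P_\gamma$ be the law of $(x_1,\dots,x_k)$, and put $M=\sum x_ix_i^\top$. Then*
$$d_{\rm TV}(P_0,P_\gamma)\le\frac{2\gamma^2d}{\sqrt W},\qquad\mathbb E_{P_0}\int_0^Tf^\top e^{-tM}f\,dt\le\frac{TW}d+\frac{2d}W.$$

*Proof.* Given their span, the $x_i$ have a law that does not depend on $u$. The law of the span is invariant under the orthogonal maps fixing $f$. Hence the squared norm of the projection of $f$ on the span is a sufficient statistic for $\gamma$.

This statistic has the law of $(1-\gamma^2)X$, with $X\sim\mathrm{Beta}(\frac k2,\frac{W-1}2)$. The density of $\log X$ is proportional to $e^{k\xi/2}(1-e^\xi)^{(W-3)/2}$, which is log-concave. With $\psi_1$ the trigamma function, its variance is
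$$\psi_1\big(\tfrac k2\big)-\psi_1\big(\tfrac{d-1}2\big)\ge\frac2k-\frac2{d-1}\ge\frac W{d^2}.$$
A log-concave density on the line is bounded by the inverse of its standard deviation (Lovász and Vempala, 2007, Lemma 5.5). Shifting a unimodal density changes it, in total variation, by at most the shift times its maximum. Here the shift is $|\log(1-\gamma^2)|\le2\gamma^2$. This gives the first bound.

Under $P_0$, we have $f\in u^\perp$, and $M$ is rotation invariant on $u^\perp$. The expectation is therefore at most $\big(T(W-1)+\mathbb E\operatorname{tr}M^\dagger\big)/(d-1)$. The trace of $M^\dagger$ is the sum of the inverse squared distances from each $x_i$ to the span of the others. Each squared distance has law $\mathrm{Beta}(\frac W2,\frac{k-1}2)$, or equals $1$ if $k=1$. Its inverse has mean $(d-3)/(W-2)$. This gives the second bound. ∎

**Reduction.** Multiplying the inputs by $\sqrt{T'/T}$ turns a problem with horizon $T'\le T$ into one with horizon $T$. The quantity $\varepsilon_p$ is continuous in $T$, and equals $n^{p/2-1}$ at $T=1$. We may therefore assume that $\varepsilon_p$ is at most a small constant depending on $p$.

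Use Example 2 with $s=\min\{\lfloor n/N\rfloor,m-11\}$. Then
$$n/(12N)\le s\le n/N,\qquad s^2\le T\le N,\qquad s^3\le n.$$
Take $J=1$ for part (a) and $J=100s$ for part (b). In both cases $d+2\le m$ and $\mu=o(1)$.

We compare two priors on $u$, as in Lemma 7. The first has $u^\top f=0$. The second has $u^\top f=\gamma$, where $\gamma^2=\sqrt J/(100d)$.

**Coupling.** Use the same types, labels and internal randomness under both priors. Let $k$ and $k'$ count the rare training and validation samples. Their means are $sJ$ and at most $J$. Consider the event
$$|k-sJ|<J,\qquad k'\le4J.$$
For $J=1$, it has probability at least $c/\sqrt s$. For $J=100s$, it has probability at least $0.98$, by Chebyshev's inequality.

On this event, $8J<d-k<10J$ and $d-k-k'\ge4J$. Apply the first bound of Lemma 7 to all the rare samples, and the second to the rare training samples. We can then couple the two experiments so that, with conditional probability at least $0.97$:

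- all the data coincide;
- the rare training samples satisfy $\int_0^Tf^\top e^{-tM}f\,dt\le1300\,T/s$;
- the training frequencies of the other three types, and the mean of the fast labels, are within $n^{-1/4}$ of their population values.

Call the resulting event $\mathcal E$. It does not depend on $\sigma$.

**The two loss curves on $\mathcal E$.** The flow decouples over $\mathbb R^d$, $e_1$ and $e_2$. Let $w(t)$ be its component in $\mathbb R^d$, let $n'\ge n/4$ be the number of driver samples, and put $\chi=1-\tau f^\top w$. Then $\dot w=-Mw+n'\tau\chi f$, so
$$1-\chi(t)=n'\tau^2\int_0^tf^\top e^{-(t-t')M}f\;\chi(t')\,dt'.$$
The kernel has integral at most $1300\eta$. For $\eta\le1/5200$, this gives $|1-\chi|\le2600\eta\le1/2$ on $[0,T]$.

Since $Mu=0$, we have $u^\top w(t)=(u^\top f)\Psi(t)$, where $\Psi(t)=n'\tau\int_0^t\chi\ge n\tau t/8$. The rare type contributes
$$\mu\,m_p\big(\|w\|^2-(u^\top f)^2\Psi^2\big)^{p/2}$$
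to the loss. Here $m_p\asymp d^{-p/2}$ is the $p$-th absolute moment of one coordinate on the unit sphere of $\mathbb R^{d-1}$. The other contributions do not depend on $u$.

Call the two loss curves $L^0$ and $L^\gamma$, and put $\Delta=L^0-L^\gamma$. We have
$$\|w\|^2\le nt,\qquad\mu\,m_p(nT)^{p/2}\asymp J^{1-p/2}\varepsilon_p,\qquad\gamma^2\Psi^2\ge c\eta J^{-1/2}\,nT\,(t/T)^2.$$
Concavity of $x\mapsto x^{p/2}$ now gives
$$c\eta\,J^{(1-p)/2}\varepsilon_p\,(t/T)^2\le\Delta(t)\le CJ^{1-p/2}\varepsilon_p\,(t/T)^{p/2}. \tag{18}$$
The upper bound also holds for the whole contribution of the rare type.

**Part (b).** For $p=1$, (18) gives $\Delta(T)\ge c\eta\varepsilon_1$. On $\mathcal E$, an estimator returns the same value in both experiments, so it errs by at least $\Delta(T)/2$ in one of them. Since $\mathbb P(\mathcal E)>0.9$, such an error has probability at least $1/3$ under one of the priors, and hence for some fixed $u$.

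**Part (a).** Let $\Phi(\theta)=\frac14(1-\theta)^p+\frac34\theta^p$ be the loss of the fast type at prediction $\theta$. We have $\Phi'(1/4)=p4^{-p}(3-3^{p-1})\in(0,1/2]$. By convexity,
$$g_p=\Phi(1/4)-\min_{[0,1/4]}\Phi\in(0,1/8].$$

Call $t$ *early* if $t\le T/\sqrt n$, *late* if $t\ge T/2$, and *intermediate* otherwise. The fast prediction $\theta(t)$ sweeps $[0,\frac14+o(1)]$ during the early times, and equals $\frac14+o(1)$ afterwards. On $\mathcal E$, both curves satisfy, uniformly in $t$ and $\sigma$,
$$4L(t)-2=\Phi(\theta(t))+\sigma e^{-pt/T}+O(\eta+\varepsilon_p)+o(1).$$
Choose $\eta$ and the bound on $\varepsilon_p$ small, and $n$ large. Then, up to an error of $g_p/100$, the function $4L-2-\Phi(1/4)$:

- has early minimum $\sigma-g_p$;
- is at least $\s\!\!\!\phantom{}\sigma e^{-p/2}$ at intermediate times;
- has late minimum $\sigma e^{-p}$.

The intermediate value exceeds the smaller of the other two by at least $g_p/10$. To see this, compare it with the early value if $\sigma\le g_p/2$, and with the late value otherwise. Hence every intermediate time has regret greater than $g_p/100$ for both curves. Moreover, all minimizers are early when $\sigma=0$, and late when $\sigma=1$.

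The function $\Delta$ does not depend on $\sigma$. By (18), there is a number $\Delta_0=c_p\varepsilon_p\le g_p/100$ such that $\Delta\ge5\Delta_0$ at late times and $\Delta\le\Delta_0$ at early times. Let
$$\Lambda(\sigma)=\min_tL^0-\min_tL^\gamma.$$
This function is $\frac12$-Lipschitz. It is at most the value of $\Delta$ at a minimizer of $L^\gamma$, and at least the value of $\Delta$ at a minimizer of $L^0$. Thus $\Lambda(0)\le\Delta_0$ and $\Lambda(1)\ge5\Delta_0$. It follows that $\Lambda(\sigma)\in(2\Delta_0,3\Delta_0)$ on a set of $\sigma$ of measure at least $2\Delta_0$.

For such a $\sigma$, no time has regret at most $\Delta_0$ for both curves. Such a time would satisfy $|\Delta(t)-\Lambda(\sigma)|\le\Delta_0$, and so $\Delta_0<\Delta(t)<4\Delta_0$. It would then be intermediate, which is a contradiction.

Finally, draw $\sigma$ uniformly in $[0,1]$ and choose the prior on $u$ with a fair coin. Any rule has regret greater than $\Delta_0$ with probability at least
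$$\mathbb P(\mathcal E)\,\Delta_0\ge c_p\,\varepsilon_p/\sqrt s\ge c_p/\sqrt n,$$
because $\varepsilon_p\ge N^{-1/2}\ge\sqrt{s/n}$. The same bound then holds for some fixed pair $(\sigma,u)$. ∎
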